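\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,proof}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\chrv}{CHR$^\vee$}
\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\B}{\mathbb{B}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bS}{\bar S}
\newcommand{\bT}{\bar T}
\newcommand{\bU}{\bar U}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\bt}{\bar t}
\newcommand{\bu}{\bar u}
\newcommand{\bl}{\bar l}
\newcommand{\ent}{\vartriangleright}
\newcommand{\entv}{\blacktriangleright}
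\newcommand{\reach}{\rightsquigarrow}
\newcommand{\cov}{\sqsubseteq}
\newcommand{\lp}{\multimap}
\newcommand{\with}{\mathbin{\&}}
\newcommand{\lone}{\mathbf{1}}
\newcommand{\lzero}{\mathbf{0}}
\newcommand{\ltop}{\boldsymbol{\top}}
\newcommand{\Sct}{\Sigma_{CT}}
\newcommand{\Seq}{\Sigma_{\doteq}}
\newcommand{\Sprog}{\Sigma_{\bbP}}
\newcommand{\vars}{\mathit{vars}}
\DeclareMathOperator{\cl}{cl}

\title{A Short Completeness Proof for the Linear-Logic Semantics of\\
Constraint Handling Rules with Disjunction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constraint Handling Rules (CHR) and its extension with disjunction (\chrv) can be
read as theories of intuitionistic linear logic. Betz and Fr\"uhwirth showed that,
over a complete constraint theory with equality, provability between the readings
of two configurations amounts to a computation in the equivalence-based operational
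semantics, followed by an entailment.

We give a simpler proof of this theorem under the same assumptions, for both
languages and for both the axiomatic and the encoding semantics. Adapting a method
of Lafont, we evaluate the given proof in a single phase model, built from the
stores that reach the target. The argument needs no cut elimination, no criterion
for equivalence or entailment of states, and no lemma that moves a computation past
an entailment or into a larger store.
\end{abstract}

\noindent{\small\emph{Categories and Subject Descriptors:} F.3.2 [Logics and
Meanings of Programs]: Semantics of Programming Languages.\\
\emph{Key Words:} Constraint Handling Rules, Linear Logic, Phase Semantics.}

\section{Introduction}

A logical semantics lets us replace questions about the runs of a program by
questions about proofs. What licenses the replacement is a theorem of soundness and
completeness, and it is worth having a proof of that theorem that is easy to check.

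\emph{Constraint Handling Rules} (CHR) \citep{Fru98} rewrites multisets of
user-defined constraints in the presence of a solver for built-in constraints.
\emph{CHR with Disjunction} (\chrv) \citep{AS98} also lets a rule split a
computation into branches. \emph{Linear logic} \citep{Gir87} has a counterpart for
each of these features: consumable atoms, reusable atoms and additive disjunction.

The main theorem of \citet{BF10} makes the correspondence exact. Let $\bbP$ be a
program, $CT$ a complete constraint theory with equality, and $\bS,\bT$
configurations. Then
\[
\bS\mapsto^*\bU\entv\bT\text{ for some }\bU
\quad\Longleftrightarrow\quad
\bS^L\vdash_\Sigma\bT^L
\quad\Longleftrightarrow\quad
\bbP^L,CT^L\vdash\forall(\bS^L\lp\bT^L).
\]
Here $\mapsto$ is transition, $\entv$ is entailment, $(\cdot)^L$ is the translation
into linear logic, and $\Sigma$ is a set of proper axioms obtained from $\bbP$ and
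$CT$. There is a corresponding statement for pure CHR.

The difficulty lies in obtaining a computation from a proof. Betz and Fr\"uhwirth
first reduce the cuts of the proof, so that each of its sequents can be completed
to a pair of states. They then assemble a computation from computations for the
subproofs. This calls for a merging operation on states and for lemmas that
exchange entailment with transition. These rest on a criterion for entailment,
which rests in turn on the criterion for state equivalence of \citet{RBF09}. A
second induction extends the result to \chrv.

In this article, we dispense with all of these tools. We fix the target $\bT$ and
let $W$ be the set of stores that reach it. A store passes the \emph{test} $K$ if
it lies in $W$ after $K$ and arbitrary built-in constraints have been added to it.
Comparing sets of stores by the tests they pass gives a model of intuitionistic
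linear logic, including the cut rule. The axiom of a program rule holds in this
model because of a single transition. If $\bS^L\vdash_\Sigma\bT^L$, then $\bS$
passes every test that $\bT$ passes, and the empty test gives the theorem.

The use of a phase model to extract computations from proofs is due to
\citet{Laf96}, who applied it to counter machines. Two observations adapt it to
CHR. Firstly, since tests allow for additional built-in constraints, the weakening
rule holds by definition. Secondly, the fresh variables of a rule can be chosen
\emph{after} the test is known. Hence we never have to rename or instantiate a
computation, or replay it in another store.

Sections~\ref{sec:chr} and~\ref{sec:ill} fix the language and the logic.
Section~\ref{sec:sem} proves the theorem; the new argument occupies
Sect.~\ref{sec:model} and Sect.~\ref{sec:complete}. We draw consequences in
Sect.~\ref{sec:app}, turn to earlier work in Sect.~\ref{sec:related}, and close
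with Sect.~\ref{sec:concl}.

\section{Constraint Handling Rules with Disjunction}\label{sec:chr}

This section collects the definitions of \citet{BF10} and derives from them the two
elementary lemmas that we need.

\subsection{Syntax}

Terms are formed over a fixed signature and infinitely many variables. An atom is
either \emph{built-in}, written $c_b(\bt)$, or \emph{user-defined}, written
$c_u(\bt)$. Falsity $\bot$ and the equations $s\doteq t$ are built-in. We write
$[\bx/\bt]$ for the simultaneous replacement of $\bx$ by $\bt$, and $\exists_{-Z}$
for existential quantification of all free variables outside $Z$.

\begin{definition}[Goals and Rules]
A \emph{goal} $\G$ is formed from atoms and $\top$ by $\wedge$ and $\vee$. It is
\emph{flat} if $\vee$ does not occur in it. The letters $E,F,K$ denote flat goals,
$\U$ a flat goal of user-defined atoms, and $\B,\C$ flat goals of built-in atoms.
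The congruence $\equiv_G$ makes $\wedge$ associative and commutative with unit
$\top$, and distributive over $\vee$.

A \emph{program} $\bbP$ is a set of \emph{rules}
$r\ @\ H_1\setminus H_2\Leftrightarrow G\mid B$. The heads $H_1,H_2$ are flat,
user-defined and not both empty, the guard $G$ is flat and built-in, and the body
$B$ is a goal. The \emph{local variables} $\by_r$ are the variables of $r$ that
occur in neither head. A \emph{variant} of $r$ arises by an injective renaming of
its variables.
\end{definition}

We identify flat goals modulo $\equiv_G$. They then form a commutative monoid $M$
under $\wedge$, and the built-in ones form a submonoid $J$. For $X,Y\subseteq M$ we
put $XY=\{F\wedge F'\mid F\in X,\ F'\in Y\}$, and we write $F$ for $\{F\}$. The set
$D(\G)\subseteq M$ of \emph{disjuncts} of a goal is given by
\[
D(F)=\{F\},\qquad D(\G\wedge\G')=D(\G)D(\G'),\qquad D(\G\vee\G')=D(\G)\cup D(\G').
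\]

\begin{definition}[Constraint Theory]\label{def:ct}
A \emph{constraint theory} $CT$ is a set of closed formulas
$\forall(\exists\bx.\B\rightarrow\exists\bx'.\B')$, and $CT\models\varphi$ denotes
intuitionistic consequence. We assume throughout:
\begin{itemize}
\item[(CT1)] \emph{Equality.} $CT\models x\doteq x$, and
$CT\models x\doteq y\wedge\B[z/x]\rightarrow\B[z/y]$ for every $\B$.
\item[(CT2)] \emph{Completeness.} For every $\B$, either $CT\models\exists(\B)$, in
which case $\B$ is called \emph{satisfiable}, or $CT\models\B\rightarrow\bot$.
\end{itemize}
\end{definition}

These conditions spell out what we use of the standing assumptions of
\citet{BF10}, namely that $\doteq$ is equality and that $CT$ is complete. Their
assumption that $CT$ is decidable will not be needed.

\subsection{The Equivalence-Based Semantics}

A \emph{state} $\st{\G;\V}$ consists of a goal $\G$, its \emph{store}, and a finite
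set $\V$ of \emph{global} variables. The other variables of $\G$ are \emph{local}.
A \emph{configuration} $\bS=S_1\vee\dots\vee S_n$ is a finite multiset of states.
The empty configuration is $\varepsilon$.

\begin{definition}[Equivalence]
\emph{State equivalence} $\equiv$ is the equivalence relation generated by:
\begin{itemize}
\item[(E1)] $\st{\G;\V}\equiv\st{\G';\V}$ if $\G\equiv_G\G'$;
\item[(E2)] $\st{\U\wedge x\doteq t\wedge\B;\V}\equiv
\st{\U[x/t]\wedge x\doteq t\wedge\B;\V}$;
\item[(E3)] $\st{\U\wedge\B;\V}\equiv\st{\U\wedge\B';\V}$ if
$CT\models\exists_{-Z}.\B\leftrightarrow\exists_{-Z}.\B'$, where
$Z=\V\cup\vars(\U)$;
\item[(E4)] $\st{\G;\{x\}\cup\V}\equiv\st{\G;\V}$ if $x\notin\vars(\G)$;
\item[(E5)] $\st{\G\wedge\bot;\V}\equiv\st{\G'\wedge\bot;\V'}$.
\end{itemize}
\emph{Configuration equivalence} $\equiv_\vee$ is the equivalence relation
generated by:
\begin{itemize}
\item[(E6)] $S\vee\bT\equiv_\vee S'\vee\bT$ if $S\equiv S'$;
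\item[(E7)] $\st{\bot;\emptyset}\vee\bT\equiv_\vee\bT$;
\item[(E8)] $\st{\G\vee\G';\V}\vee\bT\equiv_\vee\st{\G;\V}\vee\st{\G';\V}\vee\bT$.
\end{itemize}
\end{definition}

By (E1), (E6) and (E8), a state $\st{\G;\V}$ is equivalent to a configuration made
up of the flat states $\st{F;\V}$ with $F\in D(\G)$, possibly with repetitions.
The following lemma contains all our bookkeeping of variables.

\begin{lemma}[Local Variables]\label{lem:local}
Let $F=\U\wedge\B$, and let $\bx$ be distinct variables outside $\V$.
\begin{enumerate}
\item If no variable of $\bx$ occurs in $F$ and
$CT\models\B\rightarrow\exists\bx.\C$, then $\st{F;\V}\equiv\st{F\wedge\C;\V}$.
\item If no variable of $\bx$ occurs in $\bt$, then
$\st{F\wedge\bx\doteq\bt;\V}\equiv\st{F[\bx/\bt];\V}$.
\item If $\by$ are distinct fresh variables, then
$\st{F;\V}\equiv\st{F[\bx/\by];\V}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We have $CT\models\B\leftrightarrow\exists\bx.(\B\wedge\C)$, and $\bx$ lies
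outside $\V\cup\vars(\U)$. So (E3) applies.

(2) One use of (E2) for each variable turns $\U$ into $\U[\bx/\bt]$, in which $\bx$
no longer occurs. Now (E3) applies, since
$CT\models\exists\bx.(\B\wedge\bx\doteq\bt)\leftrightarrow\B[\bx/\bt]$ by (CT1).

(3) By (1) and (2), both states are equivalent to $\st{F\wedge\bx\doteq\by;\V}$.
\end{proof}

\begin{definition}[Transition]
The relation $\mapsto$ on $\equiv_\vee$-classes consists of the steps
\[
\st{H_1\wedge H_2\wedge G\wedge\G;\V}\vee\bT\ \mapsto\
\st{H_1\wedge G\wedge B\wedge\G;\V}\vee\bT,
\]
where $r\ @\ H_1\setminus H_2\Leftrightarrow G\mid B$ is a variant of a rule of
$\bbP$, no variable of $\by_r$ occurs in $\G$ or $\V$, and the built-in part of
$G\wedge\G$ is satisfiable.
\end{definition}

It does not matter how the last condition is read when $\G$ is not flat. The
soundness proof ignores the condition, and the completeness proof applies rules to
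flat states only.

In \emph{pure CHR}, all stores and rule bodies are flat, $\bT$ is absent, and
$\mapsto$ is a relation on $\equiv$-classes of states.

\subsection{Entailment}

A proof may forget information, whereas a computation may not. Entailment accounts
for this difference.

\begin{definition}[Entailment]
\emph{State entailment} $\ent$ is the preorder on $\equiv$-classes generated
by:\footnote{\citet{BF10} ask for the least partial order with (N1) and (N2). A
preorder contained in a partial order is antisymmetric, so this is the same
relation. In (N1) we quantify the strictly local variables, as their proofs do.
Their theorems for \chrv\ print $\ent$ between configurations, where $\entv$ is
meant.}
\begin{itemize}
\item[(N1)] $\st{\U\wedge\B;\V}\ent\st{\U\wedge\B';\V}$ if
$CT\models\exists_{-Z}.\B\rightarrow\exists_{-Z}.\B'$, where $Z=\V\cup\vars(\U)$;
\item[(N2)] $\st{F;\{x\}\cup\V}\ent\st{F;\V}$.
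\end{itemize}
\emph{Configuration entailment} $\entv$ is the preorder on $\equiv_\vee$-classes
generated by:
\begin{itemize}
\item[(N3)] $\bT\entv S\vee\bT$;
\item[(N4)] $S\vee S'\vee\bT\entv S'\vee\bT$ if $S\ent S'$.
\end{itemize}
We say that $\bS$ \emph{reaches} $\bT$, written $\bS\reach\bT$, if
$\bS\mapsto^*\bU\entv\bT$ for some $\bU$. In pure CHR, $S\reach T$ means that
$S\mapsto^*U\ent T$ for some state $U$.
\end{definition}

We do not assume that $\reach$ is transitive. It is enough to know that branches
can be treated one at a time.

\begin{lemma}[Branches]\label{lem:branch}\leavevmode
\begin{enumerate}
\item If $S\ent T$ for some member $T$ of $\bT$, then $S\entv\bT$.
\item If every member of $\bS$ reaches $\bT$, then $\bS\reach\bT$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) By (N3) and (N4), $S\entv S\vee\bT\entv\bT$.

(2) For $\bS=\varepsilon$, use (N3). Otherwise let $\bS=S_1\vee\dots\vee S_n$ with
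$S_i\mapsto^*\bU_i\entv\bT$. Every clause defining $\equiv_\vee$, $\mapsto$ or
$\entv$ admits arbitrary further members on both sides. Hence
$\bS\mapsto^*\bU_1\vee\dots\vee\bU_n\entv\bT\vee\dots\vee\bT$, and (N4) removes the
repetitions.
\end{proof}

\section{Intuitionistic Linear Logic}\label{sec:ill}

We use first-order intuitionistic linear logic over the atoms of
Sect.~\ref{sec:chr} other than $\bot$. Its rules are shown in Fig.~\ref{fig:ill}.
Antecedents are multisets, bound variables may be renamed, and substitution avoids
capture. We write $\Gamma\vdash_\Sigma\alpha$ if the sequent has a proof that may
also use the sequents in $\Sigma$, the \emph{proper axioms}, as leaves.

\begin{figure}[ht]
\small
\begin{gather*}
\infer[(\mathit{Id})]{\alpha\vdash\alpha}{}\qquad
\infer[(\mathit{Cut})]{\Gamma,\Delta\vdash\beta}
 {\Gamma\vdash\alpha&\alpha,\Delta\vdash\beta}\qquad
\infer[(L\lzero)]{\lzero\vdash\alpha}{}\qquad
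\infer[(R\ltop)]{\Gamma\vdash\ltop}{}\\[4pt]
\infer[(L\lone)]{\Gamma,\lone\vdash\alpha}{\Gamma\vdash\alpha}\qquad
\infer[(R\lone)]{\vdash\lone}{}\qquad
\infer[(L\otimes)]{\Gamma,\alpha\otimes\beta\vdash\gamma}
 {\Gamma,\alpha,\beta\vdash\gamma}\qquad
\infer[(R\otimes)]{\Gamma,\Delta\vdash\alpha\otimes\beta}
 {\Gamma\vdash\alpha&\Delta\vdash\beta}\\[4pt]
\infer[(L{\lp})]{\Gamma,\alpha\lp\beta,\Delta\vdash\gamma}
 {\Gamma\vdash\alpha&\beta,\Delta\vdash\gamma}\qquad
\infer[(R{\lp})]{\Gamma\vdash\alpha\lp\beta}{\Gamma,\alpha\vdash\beta}\qquad
\infer[(L\&)]{\Gamma,\alpha_1\with\alpha_2\vdash\gamma}
 {\Gamma,\alpha_i\vdash\gamma}\\[4pt]
\infer[(R\&)]{\Gamma\vdash\alpha\with\beta}
 {\Gamma\vdash\alpha&\Gamma\vdash\beta}\qquad
\infer[(L\oplus)]{\Gamma,\alpha\oplus\beta\vdash\gamma}
 {\Gamma,\alpha\vdash\gamma&\Gamma,\beta\vdash\gamma}\qquad
\infer[(R\oplus)]{\Gamma\vdash\alpha_1\oplus\alpha_2}{\Gamma\vdash\alpha_i}\\[4pt]
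\infer[(R!)]{{!\Gamma}\vdash{!\alpha}}{{!\Gamma}\vdash\alpha}\qquad
\infer[(\mathit{Der})]{\Gamma,{!\alpha}\vdash\beta}{\Gamma,\alpha\vdash\beta}\qquad
\infer[(\mathit{Weak})]{\Gamma,{!\alpha}\vdash\beta}{\Gamma\vdash\beta}\qquad
\infer[(\mathit{Contr})]{\Gamma,{!\alpha}\vdash\beta}
 {\Gamma,{!\alpha},{!\alpha}\vdash\beta}\\[4pt]
\infer[(L\forall)]{\Gamma,\forall x.\alpha\vdash\beta}
 {\Gamma,\alpha[x/t]\vdash\beta}\quad
\infer[(R\forall)]{\Gamma\vdash\forall x.\alpha}{\Gamma\vdash\alpha[x/a]}\quad
\infer[(L\exists)]{\Gamma,\exists x.\alpha\vdash\beta}
 {\Gamma,\alpha[x/a]\vdash\beta}\quad
\infer[(R\exists)]{\Gamma\vdash\exists x.\alpha}{\Gamma\vdash\alpha[x/t]}
\end{gather*}
\caption{The sequent calculus. The variable $a$ is not free in the conclusion.}
\label{fig:ill}
\end{figure}

The following \emph{elementary laws} are immediate from the rules. The connectives
$\otimes$, $\oplus$ and $\exists$ are monotone with respect to $\vdash_\Sigma$. Up
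to mutual provability, $\otimes$ and $\oplus$ are associative and commutative with
units $\lone$ and $\lzero$, and both $\otimes$ and $\exists$ distribute over
$\oplus$ and preserve $\lzero$. Existential quantifiers commute, vacuous ones can
be dropped, and $\alpha\otimes\exists x.\beta$ is equivalent to
$\exists x.(\alpha\otimes\beta)$ if $x$ is not free in $\alpha$.

We quote a single result, which is used only in Sect.~\ref{sec:enc}. Define
$(\cdot)^*$ on intuitionistic formulas by $p^*={!p}$ for atoms, $\top^*=\lone$,
$\bot^*=\lzero$, and
\begin{gather*}
(\varphi\wedge\psi)^*=\varphi^*\otimes\psi^*,\qquad
(\varphi\vee\psi)^*=\varphi^*\oplus\psi^*,\qquad
(\varphi\rightarrow\psi)^*={!(\varphi^*\lp\psi^*)},\\
(\forall x.\varphi)^*={!\forall x.\varphi^*},\qquad
(\exists x.\varphi)^*=\exists x.\varphi^*.
\end{gather*}

\begin{theorem}[Embedding; \citealp{Gir87,Neg95}]\label{thm:embed}
If $\Gamma\vdash\varphi$ is provable in intuitionistic logic, then
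$\Gamma^*\vdash\varphi^*$ is provable in intuitionistic linear logic.
\end{theorem}

\section{The Linear-Logic Semantics of CHR and \chrv}\label{sec:sem}

Throughout this section, we fix a program $\bbP$ and a constraint theory $CT$
satisfying (CT1) and (CT2). We first treat the axiomatic semantics, and pass to the
encoding semantics in Sect.~\ref{sec:enc}.

\subsection{The Axiomatic Semantics}

\begin{definition}[Translation and Proper Axioms; \citealp{BF10}]
The formula $\G^L$ arises from a goal $\G$ by replacing $\top,\bot,\wedge,\vee$
with $\lone,\lzero,\otimes,\oplus$ and prefixing every other built-in atom with
$!$. Furthermore,
\[
\st{\G;\V}^L=\exists_{-\V}.\G^L,\qquad
(S_1\vee\dots\vee S_n)^L=S_1^L\oplus\dots\oplus S_n^L,\qquad
\varepsilon^L=\lzero.
\]
The set $\Sigma=\Seq\cup\Sct\cup\Sprog$ consists of the sequents
\begin{align*}
(\Seq)&& c_u(\dots,t,\dots)\otimes{!(t\doteq u)}
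 &\vdash c_u(\dots,u,\dots)\otimes{!(t\doteq u)},\\
(\Sct)&& \exists\bx.\B^L&\vdash\exists\by.\C^L
 \qquad\text{whenever }CT\models\exists\bx.\B\rightarrow\exists\by.\C,\\
(\Sprog)&& H_1^L\otimes H_2^L\otimes G^L
 &\vdash H_1^L\otimes\exists\by_r.(B^L\otimes G^L),
\end{align*}
the last for every variant $r\ @\ H_1\setminus H_2\Leftrightarrow G\mid B$ of a
rule of $\bbP$.
\end{definition}

\subsection{Soundness}

Soundness is a direct inspection of the definitions, as it is in \citet{BF10}.

\begin{theorem}[Soundness]\label{thm:sound}
If $\bS\reach\bT$, then $\bS^L\vdash_\Sigma\bT^L$. The same holds for states in
pure CHR. In particular, equivalent configurations have mutually provable readings.
\end{theorem}
\begin{proof}
By $(\mathit{Id})$ and $(\mathit{Cut})$, it suffices to check each defining clause,
in both directions for (E1)--(E8). Clauses (E1), (E4), (E5), (E7) and (E8) follow
from the elementary laws, and (E6) reduces to (E1)--(E5) by monotonicity.

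For (E2), let $s$ be an argument of an atom of $\U$. By (CT1), $x\doteq t$ implies
$x\doteq t\wedge s\doteq s[x/t]$. So $\Sct$ supplies the equation
$s\doteq s[x/t]$, then $\Seq$ rewrites the argument, and $(\mathit{Weak})$ discards
the equation. We do this for every argument. The reversed equations give the
converse.

For (E3) and (N1), the reading of $\st{\U\wedge\B;\V}$ is equivalent to
$\exists_{-\V}.(\U^L\otimes\exists_{-Z}.\B^L)$, and an axiom of $\Sct$ applies to
the second factor. Clause (N2) follows by $(R\exists)$, and (N3) and (N4) by
$(R\oplus)$ and $(L\oplus)$.

For a transition, the variables $\by_r$ occur neither in $H_1$ nor in $\G$. So the
axiom of $r$ yields
\[
(H_1\wedge H_2\wedge G\wedge\G)^L\vdash_\Sigma
\exists\by_r.(H_1\wedge G\wedge B\wedge\G)^L.
\]
We apply $\exists_{-\V}$ to both sides, noting that $\by_r$ lies outside $\V$, and
add the remaining members of the configuration with $\oplus$.
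\end{proof}

\subsection{A Phase Model of Flat Goals}\label{sec:model}

We now fix a finite set $\V$ of variables and abbreviate $\st{\G;\V}$ to $\st{\G}$.
The model is determined by a set of stores that is closed under running the program
backwards.

\begin{definition}[Saturated Set]
A set $W\subseteq M$ is \emph{saturated} if:
\begin{itemize}
\item[(W1)] $F\in W$ and $\st{F}\equiv\st{F'}$ imply $F'\in W$;
\item[(W2)] $\bot\in W$;
\item[(W3)] $D(H_1\wedge G\wedge B\wedge K)\subseteq W$ implies
$H_1\wedge H_2\wedge G\wedge K\in W$, whenever
$r\ @\ H_1\setminus H_2\Leftrightarrow G\mid B$ is a variant of a rule of $\bbP$,
no variable of $\by_r$ occurs in $K$ or $\V$, and the built-in part of $G\wedge K$
is satisfiable.
\end{itemize}
\end{definition}

Let $W$ be saturated. If the built-in part of $F$ is not satisfiable, then
$\st{F}\equiv\st{\bot}$ by (CT2), (E3) and (E5), and so $F\in W$. \emph{Hence (W3)
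holds without the satisfiability condition.} This is our only use of (CT2).

\begin{definition}[Tests and Covering]
For $X,Y\subseteq M$, we define
\[
Y^\circ=\{K\in M\mid YKJ\subseteq W\},\qquad
X\cov Y\ \text{ iff }\ XY^\circ\subseteq W,\qquad
\cl Y=\{F\in M\mid F\cov Y\}.
\]
We call $Y^\circ$ the set of \emph{tests passed by} $Y$, and we write $X\approx Y$
if $X\cov Y$ and $Y\cov X$.
\end{definition}

\begin{lemma}[Properties of $\cov$]\label{lem:cov}\leavevmode
\begin{enumerate}
\item $\cov$ is a preorder that contains $\subseteq$, and $X\cov Y$ iff
$X\subseteq\cl Y$.
\item Products and arbitrary unions are monotone with respect to $\cov$.
\item $\bot\cov\emptyset$, and every $\B\in J$ satisfies $\B\cov\top$ and
$\B\cov\B\wedge\B$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) As $J$ is a monoid, $Y^\circ J=Y^\circ$. So $X\cov Y$ is equivalent to
$XY^\circ J\subseteq W$, that is, to $Y^\circ\subseteq X^\circ$. This gives the
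first claim. The second holds because $XY^\circ\subseteq W$ is a condition on each
element of $X$.

(2) Let $X\cov Y$ and $K\in(YZ)^\circ$. Then $ZK\subseteq Y^\circ$, and so
$XZK\subseteq W$. Thus $XZ\cov YZ$. The claim about unions follows from (1).

(3) We have $\bot\wedge K\in W$ for all $K$, by (E5), (W1) and (W2). If
$K\in\top^\circ$, then $\B\wedge K\in W$ by definition. If
$K\in(\B\wedge\B)^\circ$, then $\B\wedge\B\wedge K\in W$, and so $\B\wedge K\in W$
by (E3) and (W1).
\end{proof}

We interpret \emph{every} formula, not only the readings of configurations. This is
why cuts will cause no trouble.

\begin{definition}[Interpretation]
The set $\sem{\alpha}\subseteq M$ is defined by recursion on the number of
connectives and quantifiers of $\alpha$. Here $p$ is an atom, and $t$ ranges over
all terms, with or without variables.
\begin{align*}
\sem{p}&=\{p\} &
\sem{\lone}&=\{\top\},\quad\sem{\lzero}=\emptyset,\quad\sem{\ltop}=M\\
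\sem{\alpha\otimes\beta}&=\sem{\alpha}\sem{\beta} &
\sem{\alpha\lp\beta}&=\{F\mid F\sem{\alpha}\cov\sem{\beta}\}\\
\sem{\alpha\oplus\beta}&=\sem{\alpha}\cup\sem{\beta} &
\sem{\alpha\with\beta}&=\cl\sem{\alpha}\cap\cl\sem{\beta}\\
\sem{\exists x.\alpha}&=\textstyle\bigcup_t\sem{\alpha[x/t]} &
\sem{\forall x.\alpha}&=\textstyle\bigcap_t\cl\sem{\alpha[x/t]}\\
\sem{!\alpha}&=J\cap\cl\sem{\alpha}
\end{align*}
For an antecedent $\Gamma$, $\sem{\Gamma}$ is the product of the interpretations of
its members, the empty product being $\{\top\}$. A sequent $\Gamma\vdash\alpha$
\emph{holds} if $\sem{\Gamma\theta}\cov\sem{\alpha\theta}$ for every substitution
$\theta$.
\end{definition}

Up to $\approx$, the reading of a goal denotes just its disjuncts:

\begin{lemma}[Readings of Goals]\label{lem:goal}
$\sem{\G^L}\approx D(\G)$ and
$\sem{\exists\bx.\G^L}\approx\bigcup_{\bt}D(\G[\bx/\bt])$.
\end{lemma}
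\begin{proof}
For $\top$ and for user-defined atoms, the two sides of the first claim are equal.
For $\bot$, use Lemma~\ref{lem:cov}.3. For any other built-in atom $p$, we have
$p\in\sem{!p}\subseteq\cl\{p\}$. Lemma~\ref{lem:cov}.2 extends the first claim to
all goals, and then gives the second.
\end{proof}

The next lemma is the heart of the proof. An example shows its mechanism.

\begin{example}
The rule $a\Leftrightarrow p(y)\vee q(y)$ requires $a\cov Y$, where $Y$ consists of
all atoms $p(t)$ and $q(t)$. Given a test $K\in Y^\circ$, we choose a variable $y$
that occurs neither in $K$ nor in $\V$. Since $y$ is one of the terms $t$, both
$p(y)\wedge K$ and $q(y)\wedge K$ lie in $W$. By (W3), so does $a\wedge K$.
\end{example}

\begin{lemma}[Proper Axioms]\label{lem:axioms}
Every sequent in $\Sigma$ holds.
\end{lemma}
\begin{proof}
We compute interpretations by Lemma~\ref{lem:goal}, and we use (W1) tacitly. The
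sets $\Seq$ and $\Sct$ are closed under substitution, so $\theta$ can be ignored
for them.

\emph{Axioms of $\Seq$.} For any $K$ and a fresh variable $x$,
Lemma~\ref{lem:local}.2 and (E3) give
\begin{align*}
\st{c_u(\dots,t,\dots)\wedge t\doteq u\wedge K}
&\equiv\st{c_u(\dots,x,\dots)\wedge x\doteq t\wedge t\doteq u\wedge K}\\
&\equiv\st{c_u(\dots,x,\dots)\wedge x\doteq u\wedge t\doteq u\wedge K}\\
&\equiv\st{c_u(\dots,u,\dots)\wedge t\doteq u\wedge K}.
\end{align*}
So the first store lies in $W$ whenever the last one does.

\emph{Axioms of $\Sct$.} Let $\B_0=\B[\bx/\bt]$, let $Y$ be the set of all
$\C[\by/\bu]$, and let $K\in Y^\circ$. We must show that $\B_0\wedge K\in W$.
Renaming the bound variables $\by$ does not change $Y$, so we may assume that they
do not occur in $\B_0$, $K$ or $\V$. Since
$CT\models\B_0\rightarrow\exists\by.\C$, Lemma~\ref{lem:local}.1 gives
$\st{\B_0\wedge K}\equiv\st{\C\wedge K\wedge\B_0}$. The latter store lies in
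$YKJ\subseteq W$.

\emph{Axioms of $\Sprog$.} Let $\bx$ be the head variables and $\by$ the local
variables of the rule, and let $\theta$ send them to $\bt$ and $\bu$. Up to
$\approx$, the two sides of the instantiated axiom denote
\[
F=(H_1\wedge H_2\wedge G)[\bx,\by/\bt,\bu]
\qquad\text{and}\qquad
Y=\bigcup_{\bar v}D\big((H_1\wedge G\wedge B)[\bx,\by/\bt,\bar v]\big).
\]
Let $K\in Y^\circ$. We must show that $F\wedge K\in W$. With $\bt$ and $\bu$ fixed,
$F$ and $Y$ are the same for every variant of the rule. So we may assume that $\bx$
and $\by$ do not occur in $\bt$, $\bu$, $K$ or $\V$. We put
\[
\sigma=[\bx/\bt],\qquad \C=G[\bx,\by/\bt,\bu],\qquad
K'=K\wedge\C\wedge\bx\doteq\bt.
\]
Then $F=(H_1\wedge H_2)\sigma\wedge\C$ and
$CT\models\C\rightarrow\exists\by.G\sigma$. Parts 1 and 2 of
Lemma~\ref{lem:local} give
\[
\st{F\wedge K}\equiv\st{(H_1\wedge H_2\wedge G)\sigma\wedge K\wedge\C}
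\equiv\st{H_1\wedge H_2\wedge G\wedge K'}.
\]
The variables $\by$ occur neither in $K'$ nor in $\V$. By (W3), it therefore
suffices to show that $E\wedge K'\in W$ for every $E\in D(H_1\wedge G\wedge B)$. By
Lemma~\ref{lem:local}.2, $\st{E\wedge K'}\equiv\st{E\sigma\wedge K\wedge\C}$. The
choice $\bar v=\by$ shows that $E\sigma\in Y$. So this last store lies in
$YKJ\subseteq W$.
\end{proof}

What remains is the usual soundness argument for phase semantics. It involves CHR
only through the lemmas already proven.

\begin{lemma}[Provable Sequents]\label{lem:model}
If $\Gamma\vdash_\Sigma\alpha$, then $\Gamma\vdash\alpha$ holds.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:axioms}, it suffices to show that the rules of
Fig.~\ref{fig:ill} lead from sequents that hold to sequents that hold. We use
parts 1 and 2 of Lemma~\ref{lem:cov} throughout. We suppress $\theta$ except in the
last case, the only one in which it changes.
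\begin{itemize}
\item $(\mathit{Id})$, $(\mathit{Cut})$ and the rules for $\otimes$ and $\lone$
need only that $\cov$ is a preorder for which the product is monotone.
\item $(L\lzero)$, $(R\ltop)$, $(R\oplus)$ and $(R\exists)$ follow from inclusions
of sets.
\item $(L\&)$, $(L\forall)$ and $(\mathit{Der})$ follow from
$\sem{\alpha_1\with\alpha_2}\cov\sem{\alpha_i}$,
$\sem{\forall x.\alpha}\cov\sem{\alpha[x/t]}$ and $\sem{!\alpha}\cov\sem{\alpha}$.
\item $(L{\lp})$ follows from $\sem{\alpha\lp\beta}\sem{\alpha}\cov\sem{\beta}$.
The premise of $(R{\lp})$ says that $\sem{\Gamma}\subseteq\sem{\alpha\lp\beta}$.
\item As $\sem{!\alpha}\subseteq J$, Lemma~\ref{lem:cov}.3 gives
$\sem{!\alpha}\cov\top$ and $\sem{!\alpha}\cov\sem{!\alpha}\sem{!\alpha}$. This
settles $(\mathit{Weak})$ and $(\mathit{Contr})$. In $(R!)$, the set
$\sem{!\Gamma}$ lies in the monoid $J$, and by the premise it lies in
$\cl\sem{\alpha}$.
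\item In $(L\oplus)$, the antecedent of the conclusion denotes a union of sets that
lie in $\cl\sem{\gamma}$. In $(R\&)$, the set $\sem{\Gamma}$ lies in each of the
sets being intersected.
\item $(L\exists)$ and $(R\forall)$ are like the previous case, with one premise
for each term $t$. To obtain it, we use the given premise with the substitution
that sends $a$ to $t$ and otherwise agrees with $\theta$. This changes nothing
else, because $a$ is not free in the conclusion.\qedhere
\end{itemize}
\end{proof}

\subsection{Completeness}\label{sec:complete}

We now choose $W$ and apply the empty test.

\begin{theorem}[Completeness]\label{thm:complete}
Let $CT$ satisfy (CT1) and (CT2). If $\bS^L\vdash_\Sigma\bT^L$, then
$\bS\reach\bT$. The same holds for states in pure CHR.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:sound}, we may replace $\bS$ and $\bT$ by equivalent
configurations, so we take all their members to be flat. Let $\V$ be the set of all
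their global variables. After renaming local variables apart from $\V$ by
Lemma~\ref{lem:local}.3 and applying (E4), every member has the form
$\st{F}=\st{F;\V}$. We put
\[
W=\{F\in M\mid\st{F}\reach\bT\}.
\]

\emph{The set $W$ is saturated.} Condition (W1) is clear, and (W2) holds because
$\st{\bot}\equiv_\vee\varepsilon\entv\bT$. Under the hypotheses of (W3), there is a
transition
$\st{H_1\wedge H_2\wedge G\wedge K}\mapsto\st{H_1\wedge G\wedge B\wedge K}$. Its
target reaches $\bT$ by Lemma~\ref{lem:branch}.2, and hence so does its source.

\emph{The target passes the empty test.} By Lemma~\ref{lem:goal}, we have
$\sem{\bT^L}\approx Y$, where $Y$ consists of all $F[\bl/\bt]$ such that $\st{F}$
is a member of $\bT$ with local variables $\bl$. Consider such an element and any
$\C\in J$. By Lemma~\ref{lem:local}.3, we may assume that the variables $\bl$ occur
neither in $\bt$ nor in $\C$. Then Lemma~\ref{lem:local}.2 and (N1) give
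\[
\st{F[\bl/\bt]\wedge\C}\ \equiv\ \st{F\wedge\C\wedge\bl\doteq\bt}\ \ent\ \st{F}.
\]
By Lemma~\ref{lem:branch}.1, it follows that $YJ\subseteq W$, that is,
$\top\in Y^\circ$.

\emph{So does the source.} Let $\st{E}$ be a member of $\bS$. By
Lemmas~\ref{lem:goal} and~\ref{lem:model},
\[
E\cov\sem{\bS^L}\cov\sem{\bT^L}\cov Y.
\]
As $\top\in Y^\circ$, we get $E\in W$. Thus every member of $\bS$ reaches $\bT$,
and Lemma~\ref{lem:branch}.2 gives $\bS\reach\bT$.

In pure CHR, we use the same argument with the pure relation $\reach$ in the
definition of $W$. The source and the target are single states and every body has a
single disjunct, so the appeals to Lemma~\ref{lem:branch} drop out. For the target
$\st{\U\wedge\B}$, condition (W2) holds because
$\st{\bot}\equiv\st{\U\wedge\bot}\ent\st{\U\wedge\B}$.
\end{proof}

\subsection{The Encoding Semantics}\label{sec:enc}

The encoding semantics replaces the proper axioms by hypotheses. The passage
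between the two forms is routine, and here we argue as \citet{BF10} do.

\begin{definition}[$\bbP^L$, $CT^L$]
The \emph{encoding} of a sequent $\alpha\vdash\beta$ is the closed formula
${!\forall(\alpha\lp\beta)}$. The set $\bbP^L$ consists of the encodings of the
axioms of the rules of $\bbP$. The set $CT^L$ consists of $CT^*$ and the encodings
of those axioms of $\Seq$ in which $u$ and the arguments of the atom
$c_u(\dots,t,\dots)$ are distinct variables. An infinite set of hypotheses stands
for some finite subset of it.
\end{definition}

\begin{theorem}[Soundness and Completeness]\label{thm:main}
Let $\bbP$ be a \chrv\ program, let $CT$ satisfy (CT1) and (CT2), and let $\bS,\bT$
be configurations. The following are equivalent:
\begin{enumerate}
\item $\bS\mapsto^*\bU$ and $\bU\entv\bT$ for some configuration $\bU$;
\item $\bS^L\vdash_\Sigma\bT^L$;
\item $\bbP^L,CT^L\vdash\forall(\bS^L\lp\bT^L)$.
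\end{enumerate}
The same holds in pure CHR, with states in place of configurations and $\ent$ in
place of $\entv$.
\end{theorem}
\begin{proof}
Theorems~\ref{thm:sound} and~\ref{thm:complete} show that (1) and (2) are
equivalent.

Assume (2) and fix a proof. There is a finite $\Delta\subseteq\bbP^L\cup CT^L$ such
that $\Delta,\alpha\vdash\beta$ is provable without proper axioms for each proper
axiom $\alpha\vdash\beta$ of that proof. For $\Sprog$ and $\Seq$, we instantiate an
encoding. For $\Sct$, we use Theorem~\ref{thm:embed} and $\B^*=\B^L$. Now we add
$\Delta$ to every antecedent in the proof. The formulas of $\Delta$ are closed and
begin with $!$, so every inference remains derivable, with the help of
$(\mathit{Weak})$ and $(\mathit{Contr})$. We obtain $\Delta,\bS^L\vdash\bT^L$, and
(3) follows by $(R{\lp})$, $(R\forall)$ and $(\mathit{Weak})$.

Assume (3). Every $\delta\in\bbP^L\cup CT^L$ satisfies $\vdash_\Sigma\delta$, as we
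see by applying $(R{\lp})$, $(R\forall)$ and $(R!)$ to a proper axiom. Cutting
these hypotheses gives $\vdash_\Sigma\forall(\bS^L\lp\bT^L)$. A cut with the
provable sequent $\forall(\bS^L\lp\bT^L),\bS^L\vdash\bT^L$ gives (2).
\end{proof}

\section{Application}\label{sec:app}

In \citet{BF10}, the exchange of configuration entailment with transition is a
prerequisite of completeness. Here it is a consequence.

\begin{corollary}[Postponement of Entailment]
Let $CT$ satisfy (CT1) and (CT2). If $\bT$ is obtained from $\bS$ by finitely many
steps of $\mapsto$ and $\entv$ in any order, then $\bS\mapsto^*\bU\entv\bT$ for
some $\bU$. In particular, $\reach$ is transitive.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:sound} to each step, then $(\mathit{Cut})$, and then
Theorem~\ref{thm:complete}.
\end{proof}

Our proof uses the completeness of $CT$ at one point only. The following example
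shows that this assumption cannot simply be dropped.

\begin{example}
Let $CT$ consist of the equality axioms alone, let $p$ be a nullary built-in atom
other than $\bot$, and consider the pure program $a\Leftrightarrow b$. Then
$a\otimes{!p}\vdash_\Sigma b\otimes{!p}$. However, $CT\not\models p$, and
(E1)--(E5) preserve satisfiability of the built-in part. So
$\st{a\wedge p;\emptyset}$ has no transition. Nor does it entail
$\st{b\wedge p;\emptyset}$: starting from a state whose built-in part does not
imply $\bot$, equivalence and entailment preserve both this property and the
user-defined predicate symbols.
\end{example}

\section{Related Work}\label{sec:related}

The linear-logic semantics of CHR was proposed by \citet{BF05} and extended to
\chrv\ by \citet{Bet07}. The definitions above and Theorem~\ref{thm:main} are those
of \citet{BF10}. Our comparisons refer to that preprint; a revised version appeared
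as \citep{BF13}. The axioms of state equivalence, and consequences of them such as
the renaming of local variables, are due to \citet{RBF09}.

For linear concurrent constraint programming, \citet{FRS01} characterize stores and
successes by provability, arguing on the structure of sequent proofs.
\citet{Mar10} and \citet{Hae11} relate those languages to CHR. Phase models are used
by \citet{FRS01}, and for CHR by \citet{HB08}, to verify safety properties of
particular programs. There a model refutes a sequent and thereby excludes a
computation. Our model serves the opposite purpose of showing that a computation
exists.

The closest precedent in method is \citet{Laf96}, who proves an encoding of counter
machines faithful by means of a phase model built from the machine. A related
argument has been mechanized by \citet{FL19}, and \citet{EW90} build models of
linear logic from reachability in Petri nets. The systems treated in these works
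have neither fresh variables nor a constraint theory.

The general ingredients of Sect.~\ref{sec:model} are standard. Phase semantics and
its soundness are due to \citet{Gir87}, and the interpretation of $!$ by a
submonoid follows \citet{Laf97}. The presentation by a covering relation is in the
style of \citet{Sam95}. Quantifiers range over terms as in the syntactic phase
models of \citet{Oka99}, and sets closed under backward execution are familiar from
the realizability of \citet{Kri09}. Our contribution is the choice of tests for
CHR, together with Lemma~\ref{lem:axioms} and the resulting proof of
Theorem~\ref{thm:complete}. We know of no earlier semantic proof of that theorem.

\section{Conclusion}\label{sec:concl}

We have given a new proof that the linear-logic semantics of CHR and \chrv\ is
sound and complete over complete constraint theories with equality. The
completeness argument works on arbitrary proofs and treats both languages at once.
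Beyond the definitions, it needs two facts about the operational semantics: local
variables can be introduced and eliminated, and branches run independently.

The model depends on the operational semantics only through the three conditions
that define a saturated set. This may make the argument a convenient starting point
for a mechanized proof, and for other execution models of CHR.

\end{document}
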